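\documentclass[11pt,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[lem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gh}{\widehat{g}}
\newcommand{\wh}{\widehat{w}}
\newcommand{\ws}{w^{\ast}}
\newcommand{\et}{\widetilde{\varepsilon}}

\begin{document}

\title{\textbf{A short analysis of robust descent with smoothed multiplicative noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gradient descent can be protected against heavy tails by softly truncating each gradient coordinate and smoothing over multiplicative noise. Holland's excess risk bound for this procedure is usually approached through a PAC-Bayesian inequality, a covering argument and union bounds. That route delivers the stated rate only after the truncation scale has been changed. We give a short elementary proof, in which an exponential moment is averaged over the parameter set and Markov's inequality is applied once. It yields the bound with its original constants, at the original scale, and allows the moment bounds to vary with the iteration and the data. For the retuned procedure covered by earlier arguments, the proof is shorter still.
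\end{abstract}

\section{Introduction}\label{sec:intro}

A learner who wants to minimize the risk $R(w)=\E\,l(w;z)$ by gradient descent has to estimate the gradient of $R$ from a sample $z_1,\dots,z_n$. When the loss gradients have only two moments, their sample mean is unreliable at high confidence levels. \citet{holland} replaces it by a smoothed truncated mean. His main result (Theorem 10 in the arXiv version) is that for smooth losses and a strongly convex risk in dimension $d$, the excess risk after $T$ steps is
\[
O\big((1-\alpha)^T\big)+O\left(\frac{d\big(\log(d/\delta)+d\log(\Delta n)\big)}{n}\right)
\]
with probability at least $1-\delta$. Here $\alpha$ is a normalized step size and $\Delta$ is the diameter of the parameter set. The same sample is used at every step, yet the statistical term does not depend on $T$. Our aim is a simple and complete proof of this result.

\paragraph{Review of related work}
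The estimator comes from \citet{cg}, who build on \citet{catoni}. The analysis in \citep{holland} first derives a pointwise deviation bound from the variational formula for relative entropy, with Gaussian prior and posterior. It then computes a Lipschitz constant from the folded Normal distribution, bounds a covering number, and takes union bounds over the coordinates and the cover. Later work on private learning \citep{wang,hu} and distributed learning \citep{tao} quotes the pointwise bound or repeats its proof.

This route has a gap. The pointwise bound holds at the confidence level to which the scale is tuned. The union bound needs a level of about $e^{-H}$, where $H\approx\log(d/\delta)+d\log(\Delta\sqrt n)$, but the algorithm is tuned to $\delta$. At that scale the argument gives $H/\sqrt{\log(1/\delta)}$ in place of $\sqrt H$, which costs a factor of $d$ in the risk. \citet{kamath} report this loss for the analysis in \citep{wang}, which relies on \citep{holland}. \citet{tao} avoid it by tuning the scale to the size of the cover. We know of no earlier proof that gives the stated bound at the original scale.

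The devices we use are borrowed. Treating a truncated mean through its bias and variance is standard; see \citep{kamath} in the present setting. The martingale decomposition of a norm is due to \citet{yurinskii}. Subtracting a sum of squares in an exponent is familiar from self-normalized inequalities \citep{bt}. Averaging an exponential moment is the method of mixtures, and comparing an average with a maximum through a shrunken copy of a convex set is the argument of \citet{bk} for universal portfolios.

\paragraph{Our contributions}
\begin{itemize}
\item A self-contained proof of the bound for the algorithm as specified (Theorem \ref{thm:main}). It uses no relative entropy, covering number or union bound, and quotes no concentration inequality. It rests on two observations. The heavy tails need to be controlled only at the risk minimizer, and the resulting gradient error of order $1/n$ can be charged to the risk linearly.
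\item A like-for-like replacement of the existing argument. For the retuned algorithm, the probabilistic part reduces to Jensen's inequality and a four-line averaging lemma (Proposition \ref{prop:retuned}).
\end{itemize}

\paragraph{Content overview}
Section \ref{sec:algo} recalls the algorithm. Section \ref{sec:theory} states the results and explains how they fit together, and section \ref{sec:end} concludes. The proofs are in Appendix \ref{sec:app}.

\section{Overview of the algorithm}\label{sec:algo}

Fix $\delta\in(0,1)$ and write $L=\log(1/\delta)$.

\paragraph{Truncation and smoothing}
Let $\psi(u)=u-u^3/6$ for $|u|\le\sqrt2$, and $\psi(u)=(2\sqrt2/3)\operatorname{sign}(u)$ otherwise. Averaging over multiplicative noise gives the influence function
\[
\phi(x)=\E\,\psi(\xi x),\qquad \xi\sim N(1,1/\beta).
\]
The analysis in \citep{holland} takes $\beta=\sqrt{2L}$. We allow any $\beta\ge\sqrt{2L}$.

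\paragraph{Gradient estimate}
Write $l'$ for the loss gradient. Given a vector $v$ of positive moment bounds, set
\begin{equation}\label{eq:est}
s_j=\sqrt{\frac{nv_j}{2L}},\qquad
\Phi_v(x)=\big(s_j\phi(x_j/s_j)\big)_{j=1}^d,\qquad
\gh_v(w)=\frac1n\sum_{i=1}^n\Phi_v\big(l'(w;z_i)\big).
\end{equation}

\paragraph{Learning algorithm}
Start from $\wh_{(0)}$ in the parameter set $\W$, and iterate
\begin{equation}\label{eq:update}
\wh_{(t+1)}=\pi\big(\wh_{(t)}-\eta\,\gh_{v_{(t)}}(\wh_{(t)})\big).
\end{equation}
Here $v_{(t)}$ bounds the second moments of the loss gradient at $\wh_{(t)}$, and $\pi$ is the Euclidean projection onto $\W$. In \citep{holland} the iterates are either projected or assumed to stay in $\W$, and (\ref{eq:update}) covers both cases.

\section{Theoretical analysis}\label{sec:theory}

\paragraph{Sketch of the argument}
There are three steps.
\begin{enumerate}
\item Bound the \emph{expected} gradient error at a fixed point by bias and variance.
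\item Bound an exponential moment of this error, penalized by the squared gradients at the minimizer, and average it over $\W$.
\item Pass the resulting uniform bound through the contraction of gradient descent.
\end{enumerate}

\paragraph{Notation}
The $z_i$ are independent copies of $z$, and $\|\cdot\|$ is the Euclidean norm. The risk gradient is $g(w)=\E\,l'(w;z)$, and $\sigma_j(w)=(\E\,l'_j(w;z)^2)^{1/2}$.

\paragraph{Assumptions}
We work throughout under the conditions of \citep{holland}.
\begin{itemize}
\item[A0.] $\W\subset\RR^d$ is compact and convex, with diameter $\Delta$.
\item[A1.] For each $z$, the map $l'(\cdot\,;z)$ is $\lambda$-Lipschitz on $\W$.
\item[A2.] The gradient $g$ of $R$ is $\lambda$-Lipschitz on $\W$.
\item[A3.] $g(\ws)=0$ for some $\ws\in\W$. We write $R^\ast=R(\ws)$.
\item[A4.] On $\W$, the risk is strongly convex with parameter $\kappa>0$.
\item[A5.] $\sigma_j(w)^2\le V$ for all $j$ and all $w\in\W$.
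\end{itemize}
Call $v\in(0,V]^d$ \emph{valid at $w$} if $\sqrt{v_j}\ge\sigma_j(w)$ for all $j$. The constants in Holland's bound are $\gamma=2\kappa\lambda/(\kappa+\lambda)$, $c_\nu=\E|\xi|\ge1$, and
\[
H=\log\frac d\delta+d\log\frac{3\Delta\sqrt n}{2},\qquad
\et=\lambda(1+c_\nu\sqrt d)+\sqrt{2dVH}+\sqrt V,
\]
where $H>0$ is understood. We also abbreviate $G=\sqrt{dV}$ and $\rho=\lambda/\sqrt n$.

\paragraph{Analysis of the algorithm with discussion}
The next lemma contains everything the main theorem needs about the noise.

\begin{lem}[Influence function]\label{lem:phi}
We have $\phi(0)=0$, $0\le\phi'\le1$, $\phi^2\le8/9$, and
\[
|\phi(x)-x|\le\tfrac{\sqrt2}{5}(1+1/\beta)\,x^2 .
\]
Hence for $v\in(0,V]^d$ the map $\Phi_v$ is $1$-Lipschitz, and $\|\Phi_v(x)\|\le\min\{\|x\|,S\}$, where $S^2=4nG^2/(9L)$.
\end{lem}

The theorem turns out to be trivial when $\Delta\sqrt n\le5$. In Lemmas \ref{lem:mean}--\ref{lem:unif} we therefore assume $\Delta\sqrt n>5$. Since $\log7.5>2$, this gives
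\begin{equation}\label{eq:H}
H\ge L+2d .
\end{equation}
To accommodate changing moment bounds, call $v\in(0,V]^d$ \emph{nearly valid at $w$} if $\sqrt{v_j}\ge\sigma_j(w)-\rho$ for all $j$, and put
\[
F(w)=\sup\big\{\|\gh_v(w)-g(w)\|: v\text{ nearly valid at }w\big\}.
\]

\begin{lem}[Mean error]\label{lem:mean}
For each $w\in\W$,
\[
\E F(w)\le\mu:=\frac{\lambda\sqrt d+2\sqrt V+G\sqrt{H/5}}{\sqrt n}.
\]
\end{lem}

To pass from one point to all of $\W$, we use convexity.

\begin{lem}[Averaging]\label{lem:avg}
Let $f$ be a jointly measurable random function on $\W$ with $\E e^{f(w)}\le1$ for each $w$. If a random variable $Z$ satisfies
\[
Z\le\sup_{w_0\in\W}\ \inf\big\{f(w):w\in\W,\ \|w-w_0\|\le1/\sqrt n\big\},
\]
then $\E e^Z\le(\Delta\sqrt n)^d$.
\end{lem}

The truncation level $S$ suits confidence $\delta$, and is too high to absorb the factor $(\Delta\sqrt n)^d$. By A1, however, an observation with a very large gradient anywhere has a very large gradient at $\ws$. One penalty, computed at $\ws$, therefore pays for the outliers at all points together, and this penalty only has to be controlled at confidence $\delta$.

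\begin{lem}[Uniform error]\label{lem:unif}
With probability at least $1-\delta$, for all $w\in\W$ and all $v$ valid at $w$, we have $\|\gh_v(w)-g(w)\|\le\varepsilon_1+\varepsilon_2$, where
\[
\varepsilon_1=\frac{\lambda(2+\sqrt d)+2\sqrt V+6G\sqrt{H/5}}{\sqrt n},\qquad
\varepsilon_2=\frac{2\lambda GH}{3\kappa n}.
\]
\end{lem}

The term $\varepsilon_2$ contains the condition number $\lambda/\kappa$, so squaring it would spoil the constants. It is already of order $1/n$, and since $R$ is $G$-Lipschitz, it need not be squared.

\begin{lem}[Risk control]\label{lem:risk}
Let $\eta=\alpha/\gamma\le2/(\kappa+\lambda)$ with $0<\alpha<1$, and let $\varepsilon_1,\varepsilon_2\ge0$ be arbitrary. If every gradient estimate used in (\ref{eq:update}) has error at most $\varepsilon_1+\varepsilon_2$, then
\[
R(\wh_{(T)})-R^\ast\le(1-\alpha)^T\lambda\|\wh_{(0)}-\ws\|^2+\frac{\lambda\varepsilon_1^2}{\kappa^2}+\frac{G\varepsilon_2}{\kappa}.
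\]
\end{lem}

Combining the last two lemmas gives the main result.

\begin{thm}[Excess risk, fixed step size]\label{thm:main}
Run (\ref{eq:update}) with $\eta=\alpha/\gamma\le2/(\kappa+\lambda)$, where $0<\alpha<1$. Let each $v_{(t)}$ be valid at $\wh_{(t)}$; it may otherwise depend on the data in any way. With probability at least $1-\delta$, for all $T\ge0$,
\begin{equation}\label{eq:main}
R(\wh_{(T)})-R^\ast\le(1-\alpha)^T\lambda\|\wh_{(0)}-\ws\|^2+\frac{4\lambda\et^{\,2}}{\kappa^2n}.
\end{equation}
For fixed $\lambda,\kappa,V$, the last term is $O\big(d(\log(d/\delta)+d\log(\Delta n))/n\big)$.
\end{thm}

\begin{rmk}[Comparison with the printed statement]
Theorem \ref{thm:main} corrects the statement in \citep{holland} in two places. Both corrections are implicit in the argument given there, and both are necessary.

First, $\et$ is printed there without its square, although the $O(\cdot)$ form of the bound has it. Take $l(w;z)=(w-z)^2/2$ on $[-M,M]$, with $z=\pm M$ equally likely, $v=V=2M^2$, $n=T=1$ and $\wh_{(0)}=0$. The excess risk is a fixed positive multiple of $M^2$, while $\et=O(M\sqrt{\log M})$ as $M\to\infty$.

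Second, $\eta\le2/(\kappa+\lambda)$ is a hypothesis of \citep[Thm.~2.1.15]{nesterov}, which the original proof invokes. For any larger step, take the noiseless loss $(\kappa w_1^2+\lambda w_2^2)/2$ on $[-1,1]^2$, start at $(0,1)$, and let $n\to\infty$. The excess risk tends to $(\lambda/2)\min\{1,\eta\lambda-1\}^{2T}$. Since $\min\{1,\eta\lambda-1\}^2>1-\alpha$, this violates (\ref{eq:main}) for large $T$.
\end{rmk}

Lemmas \ref{lem:mean} and \ref{lem:unif} are needed only because we keep the original scale and let $v_{(t)}$ vary. The earlier arguments cover a fixed, retuned scale, and in that case both lemmas can be skipped.

\begin{prop}[Retuned scale]\label{prop:retuned}
Replace $L$ by $H$ in (\ref{eq:est}) and in the condition on $\beta$, and use one fixed $v$ that is valid at every $w\in\W$. With the step size of Theorem \ref{thm:main}, the bound (\ref{eq:main}) again holds for all $T$ with probability at least $1-\delta$.
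\end{prop}

\section{Conclusion}\label{sec:end}

Holland's risk bound holds for the algorithm as originally tuned, and elementary exponential moments suffice to prove it. The noise enters only through Lemma \ref{lem:phi}, so the same proof applies to any influence function with the properties listed there, including the unsmoothed $\psi$. The argument relies on A1 holding for every observation, since this is what ties the outliers at all points to those at the minimizer. It would be useful to know whether the original scale still suffices when the smoothness constant is itself heavy-tailed.

\appendix
\section{Technical appendix}\label{sec:app}

\subsection{Preliminaries}

By A5, $\E\|l'(w;z)\|^2\le G^2$. Thus $\|g\|\le G$, and $R$ is $G$-Lipschitz on $\W$. By A3 and A4, $\kappa\|w-\ws\|\le\|g(w)\|\le G$. With A1 and A2 this gives
\begin{equation}\label{eq:basic}
\|l'(w;z)-l'(\ws;z)\|\le b:=\frac{\lambda G}{\kappa},\qquad R(w)-R^\ast\le\frac\lambda2\|w-\ws\|^2 .
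\end{equation}

We use the standard fact that for $0<\eta\le2/(\kappa+\lambda)$,
\begin{equation}\label{eq:contract}
\|\pi(w-\eta g(w))-\ws\|\le(1-\eta\kappa)\|w-\ws\|.
\end{equation}
Indeed, $\pi$ is nonexpansive, and for twice continuously differentiable $R$ the matrix $I-\eta\nabla^2R$ has spectrum in $[1-\eta\lambda,1-\eta\kappa]$, hence norm at most $1-\eta\kappa$. The general case follows by mollifying $R$ in the interior of $\W$ and taking limits. If the interior is empty, work in the affine hull, through which $\pi$ factors.

Since $(e^u-1-u)/u^2$ is increasing and $e^{3/2}<9/2$,
\begin{equation}\label{eq:exp}
e^{\min\{u,\,3/2\}}\le1+u+\tfrac89u^2\qquad\text{for all }u\in\RR .
\end{equation}
Finally, $\gh_v(w)$ is continuous in $(w,v)$, so the suprema of gradient errors below can be taken over countable sets and are measurable.

\subsection{Proofs of the main results}

\begin{proof}[Proof of Lemma \ref{lem:phi}]
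Clearly $\phi(0)=0$ and $\phi^2\le8/9$. The function $\psi'$ is even with values in $[0,1]$, and the density $p$ of $\xi$ satisfies $p(u)\ge p(-u)$ for $u\ge0$. So
\[
\phi'(x)=\int_0^\infty u\,\psi'(ux)\big(p(u)-p(-u)\big)\,du\in[0,\E\xi]=[0,1].
\]
Next, $|u-\psi(u)|$ equals $|u|^3/6\le\frac{\sqrt2}{6}u^2$ when $|u|\le\sqrt2$, and $|u|-\frac{2\sqrt2}{3}\le\frac{3\sqrt2}{16}u^2$ otherwise. Both are at most $\frac{\sqrt2}{5}u^2$. Put $u=\xi x$, and use $\E\xi=1$ and $\E\xi^2=1+1/\beta$. The claims on $\Phi_v$ follow coordinatewise.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mean}]
Fix $j$, and write $x=l'_j(w;z)$, $\sigma=\sigma_j(w)$ and $a=\sqrt{H/(5n)}$. Suprema are over the $v$ nearly valid at $w$. Let $\zeta=\sup_v|x-s_j\phi(x/s_j)|\le|x|$. By Cauchy--Schwarz and (\ref{eq:H}), $(\sqrt{2L}+1)^2\le\frac52(L+2)\le\frac52H$, so Lemma \ref{lem:phi} gives
\[
\sqrt{v_j}\,|x-s_j\phi(x/s_j)|\le\frac{\sqrt2}{5}\cdot\frac{\sqrt{2L}+1}{\sqrt n}\,x^2\le ax^2 .
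\]
Since $\sigma\le\sqrt{v_j}+\rho$, we get $\sigma\zeta\le ax^2+\rho|x|$. Hence $\E\zeta\le a\sigma+\rho$, which is also true when $\sigma=0$.

Every $s_j\phi(x/s_j)$ lies between $x-\zeta\mathbf 1\{x>0\}$ and $x+\zeta\mathbf 1\{x<0\}$. These two variables are at most $|x|$ in absolute value, and their absolute biases sum to $\E\zeta$. Adding the mean squared errors of their sample means,
\[
\E\sup_v\big(\gh_{v,j}(w)-g_j(w)\big)^2\le2V/n+(a\sqrt V+\rho)^2 .
\]
Summing over $j$ and taking square roots gives $\E F(w)\le G\sqrt{(H/5+2)/n}+\rho\sqrt d$. Finally, $G\sqrt{H/5+2}\le G\sqrt{H/5}+G\sqrt{5/H}$, and $G\sqrt{5/H}\le2\sqrt V$ by (\ref{eq:H}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:avg}]
Let $U$ be the uniform distribution on $\W$ within its affine hull, and let $\theta=1/(\Delta\sqrt n)<1$. For each $w_0\in\W$, the set $(1-\theta)w_0+\theta\W$ lies in $\W$, is within $1/\sqrt n$ of $w_0$, and has $U$-measure at least $\theta^d$. Thus $\theta^de^Z\le\int e^f\,dU$. Take expectations.
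\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:unif}]
Let $D$ be the supremum of $\|\gh_v(w)-g(w)\|$ over $w\in\W$ and $v$ valid at $w$. Set
\[
Y_i=\min\{\|l'(\ws;z_i)\|,S\},\qquad Q=\sum_{i=1}^nY_i^2,\qquad m=\frac G2\sqrt{\frac{5n}{H}},\qquad\tau=m+\frac{2b}{3}.
\]

\emph{One point.} Fix $w$, and let $\E_i$ denote expectation given $z_1,\dots,z_i$. Define $F^{(i)}$ like $F=F(w)$, but with the $i$th summand of $\gh_v$ replaced by zero. Put $h_i=n\E_i(F-F^{(i)})$. Since $F^{(i)}$ does not involve $z_i$,
\[
n(F-\E F)=\sum_{i=1}^n(h_i-\E_{i-1}h_i).
\]
By the triangle inequality and Lemma \ref{lem:phi}, $|h_i|\le\min\{\|l'(w;z_i)\|,S\}$. So $\E_{i-1}h_i^2\le G^2$, and by (\ref{eq:basic}) and the AM--GM inequality,
\[
h_i\le Y_i+b\le\frac{Y_i^2}{6m}+\frac{3m}{2}+b=\frac{Y_i^2}{6m}+\frac{3\tau}{2}.
\]
Applying (\ref{eq:exp}) with $u=h_i/\tau$, and then $\tau\ge m$,
\[
\E_{i-1}\exp\left(\frac{h_i-Y_i^2/(6m)}{\tau}\right)\le1+\frac{\E_{i-1}h_i}{\tau}+\frac{8G^2}{9\tau^2}\le\exp\left(\frac{\E_{i-1}h_i+8G^2/(9m)}{\tau}\right).
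\]
Iterating over $i$ and using Lemma \ref{lem:mean}, we obtain $\E e^{f(w)}\le1$ for
\[
f(w)=\frac1\tau\left(n(F(w)-\mu)-\frac{Q}{6m}-\frac{8nG^2}{9m}\right).
\]

\emph{All points.} By A1 and Lemma \ref{lem:phi}, the maps $\sigma_j$, $g$ and $\gh_v$ are $\lambda$-Lipschitz. Suppose $v$ is valid at $w_0$ and $\|w-w_0\|\le1/\sqrt n$. Then $v$ is nearly valid at $w$, and $F(w)\ge\|\gh_v(w_0)-g(w_0)\|-2\rho$. Since $Q$ does not depend on $w$, Lemma \ref{lem:avg} gives $\E e^{A/\tau}\le1$ for
\[
A=n(D-2\rho-\mu)-\frac{Q}{6m}-\frac{8nG^2}{9m}-\tau d\log(\Delta\sqrt n).
\]

\emph{The penalty.} We have $Y_i^2/S^2\in[0,1]$, $\E Y_i^2\le G^2$, and $e^u\le1+(e-1)u$ on $[0,1]$. By independence, $\E e^{B/\tau'}\le1$ for
\[
B=\frac{Q-(e-1)nG^2}{6m},\qquad\tau'=\frac{S^2}{6m}.
\]
By convexity of the exponential, $\E e^{(A+B)/(\tau+\tau')}\le1$. Markov's inequality now gives $A+B\le(\tau+\tau')L$ with probability at least $1-\delta$. In this inequality $Q$ cancels. Since $S^2L=\frac49nG^2$ and $L+d\log(\Delta\sqrt n)\le H$, it implies
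\[
n(D-2\rho-\mu)\le\left(\frac89+\frac{e-1+4/9}{6}\right)\frac{nG^2}{m}+\tau H\le\frac{5nG^2}{4m}+mH+\frac{2bH}{3}=G\sqrt{5nH}+\frac{2bH}{3}.
\]
Substituting $\rho$, $\mu$ and $b$ gives $D\le\varepsilon_1+\varepsilon_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:risk}]
Let $r_t=\|\wh_{(t)}-\ws\|$. By (\ref{eq:contract}) and nonexpansiveness of $\pi$, we have $r_{t+1}\le(1-\eta\kappa)r_t+\eta(\varepsilon_1+\varepsilon_2)$. The step size condition gives $(1-\eta\kappa)^2=1-\eta\kappa(2-\eta\kappa)\le1-\eta\gamma=1-\alpha$. Therefore
\[
r_T\le r+\varepsilon_2/\kappa,\qquad\text{where }r=(1-\alpha)^{T/2}r_0+\varepsilon_1/\kappa .
\]
Choose $w$ on the segment from $\ws$ to $\wh_{(T)}$ with $\|w-\ws\|\le r$ and $\|\wh_{(T)}-w\|\le\varepsilon_2/\kappa$. Then $R(\wh_{(T)})-R(w)\le G\varepsilon_2/\kappa$. By (\ref{eq:basic}),
\[
R(w)-R^\ast\le\lambda r^2/2\le(1-\alpha)^T\lambda r_0^2+\lambda\varepsilon_1^2/\kappa^2 .
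\]
Adding the two bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Delta\sqrt n\le5$, then by (\ref{eq:basic}) every point of $\W$ has excess risk at most $25\lambda/(2n)$. The last term of (\ref{eq:main}) is at least $16\lambda/n$, because $\et\ge2\lambda\ge2\kappa$, so the bound holds. Otherwise, apply Lemmas \ref{lem:unif} and \ref{lem:risk}. Since $36/5+2/3<8$,
\[
\frac{\lambda\varepsilon_1^2}{\kappa^2}+\frac{G\varepsilon_2}{\kappa}
=\frac{\lambda}{\kappa^2n}\Big(n\varepsilon_1^2+\tfrac23G^2H\Big)
\le\frac{\lambda}{\kappa^2n}\Big(\lambda(2+\sqrt d)+2\sqrt V+G\sqrt{8H}\Big)^2
\le\frac{4\lambda\et^{\,2}}{\kappa^2n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:retuned}]
As above, we may assume $\Delta\sqrt n>5$, so $H\ge2$ and $\beta\ge2$. The function $\psi$ satisfies $e^{\pm\psi(u)}\le1\pm u+u^2/2$ for all real $u$ \citep{cg}. Jensen's inequality then gives $e^{\pm\phi(x)}\le1\pm x+\frac34x^2$. By independence, each of the $2d$ functions
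\[
f_{j,\pm}(w)=\pm\frac{n}{s_j}\big(\gh_{v,j}(w)-g_j(w)\big)-\frac{3H}{2}
\]
has $\E e^{f_{j,\pm}(w)}\le1$. Lemma \ref{lem:avg} applies with $Z_{j,\pm}=\sup_wf_{j,\pm}(w)-2n\rho/s_j$, so
\[
\E\sum_{j,\pm}e^{Z_{j,\pm}}\le2d(\Delta\sqrt n)^d\le\delta e^{3H/2}.
\]
With probability at least $1-\delta$, every $Z_{j,\pm}$ is therefore at most $3H/2$. On this event,
\[
\sup_w\|\gh_v(w)-g(w)\|\le\sqrt d\,\Big(2\rho+3\sqrt{VH/(2n)}\Big)\le2\et/\sqrt n .
\]
Apply Lemma \ref{lem:risk} with $\varepsilon_1=2\et/\sqrt n$ and $\varepsilon_2=0$.
\end{proof}

\end{document}
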